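# The Secure Lifetime of a Blockchain with Staking Pools and Compounding Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staking pools reduce the current security of a proof-of-stake blockchain, but they can also reduce the rewards of malicious agents. We ask whether this buys security later. We repeat the pool formation game of Gersbach, Mamageishvili and Schneider, with rewards that are added to stakes, a constant reward rate, myopic honest agents and costs proportional to stake. We consider all reward splits under which pool owners earn at least the return of delegators. First, a fixed split is at no date more secure than a system without pools. If it gives delegators a positive share, the honest share of validation converges to zero. Second, a split that changes over time can keep the blockchain secure for longer. We determine the maximal time for which a security target can be met. For concave cost distributions, it is attained by raising the owners' share along one explicit curve until delegators receive nothing, and the gain over a system without pools can be an arbitrarily large factor. Third, no schedule of splits improves long-run average security.

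## 1 Introduction

On a proof-of-stake (PoS) blockchain, rewards are paid in the token that confers the right to validate. A rule that divides rewards between pool owners and delegators therefore has two effects. It determines who validates today, and it determines who holds the stake tomorrow.

Gersbach et al. (2022) analyze the first effect. In their game, honest agents differ in their costs of running a pool, malicious agents always run one, and pool owners receive a share $\lambda$ of the rewards. Security, the honest share of validation, is highest at $\lambda=1$, which reproduces a system without pools. They also show that a smaller $\lambda$ can lower the rewards of malicious agents, and they suggest that this may benefit the blockchain later on. Their game is played once, so it cannot test this suggestion.

We ask whether staking pools can buy future security at the expense of current security, and how much. We let their game be played at every date, with all rewards added to the recipients' stakes. In the main model, the reward rate $R$ is constant, honest agents maximize their current payoff, costs are proportional to stake, and tokens are not traded. A Blockchain Designer may choose any schedule $(\lambda_t)$ under which owners earn at least the return of delegators. We obtain three results.

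First, a fixed split never buys security. We solve the dynamics explicitly and show that security is nondecreasing in $\lambda$ at every date. Moreover, for every fixed $\lambda<1$, security converges to zero, however small the initial malicious stake $M>0$ is. Honest and malicious owners earn the same return. The takeover happens because the owners' share of the stake approaches their share of the rewards, so that running a pool ceases to pay and honest owners leave.

Second, a changing split can buy time. Suppose that the protocol tolerates a malicious share $\theta>M$ of validation, and let $c^\theta$ be the cost of the marginal honest owner needed for this. Security at the first date requires $R\ge c^\theta M/\theta$. We show that permanent security requires $R\ge c^\theta$, and we determine the maximal secure time between these bounds for every continuous cost distribution. The state of this control problem is the entire distribution of stake over costs, and we reduce it to one number by a rearrangement argument. For concave cost distributions, it is optimal to phase delegation rewards out along a single explicit curve. For such distributions, with $\theta$ and $R/c^\theta<1$ held fixed, pools multiply the secure time by a factor of order $\ln(1/M)$ as $M\to0$.

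Third, the gain is temporary. Under every schedule, any security level above the long-run level of the system without pools is met only for a finite total time.

The takeover under a fixed split holds under much weaker assumptions on behavior and costs. The gain from a changing split does depend on our cost assumption: if costs are independent of stake, no schedule helps at any date.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats equilibria and fixed splits. Section 5 solves the designer's problem, and Section 6 specializes the solution to concave cost distributions. Section 7 varies the assumptions, and Section 8 lists open questions.

## 2 Related Literature

*Staking Pools:* The closest work is Gersbach et al. (2022). We take from it the stage game, the security measure and the threshold $c^\theta$. Its Proposition 1 is the case $t=0$ of our Theorem 1(ii). Brünjes et al. (2020) and Kiayias et al. (2024, 2025) study reward sharing and pool formation for a given distribution of stake. In our model, the sharing rule changes this distribution.

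*Compounding:* Fanti et al. (2019) study how the timing of block rewards affects the dispersion of stake. Roşu and Saleh (2021) show that stake shares are martingales when all holders validate on equal terms. Bahrani et al. (2024) bound the speed at which stake concentrates when some block producers earn more per block. They treat strategic participation in a separate static model and name the combination of the two as a direction for research. Perepelitsa (2026) derives centralization from outside investment returns. Here all validators earn the same return, participation is endogenous, and the designer controls the split with delegators.

*Security over Time:* Penna and Schneider (2026) ask how long a finite token reserve can fund a security target when validators are symmetric. In our model the reward rate never falls, and security is lost through the distribution of stake. Wang et al. (2026) design a protocol in which the Byzantine share of a committee's rewards does not exceed the Byzantine share of its seats. Our model has the analogous property among pool owners, and Theorem 1 shows that this does not prevent a takeover when honest owners can leave.

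*Methods:* The law of motion for stakes is a replicator equation (Taylor and Jonker, 1978). We use decreasing rearrangements as in Hardy et al. (1952). The step policies in Theorem 3 resemble the extreme points of monotone function intervals in Yang and Zentefis (2024), although our proof does not use their result.

To our knowledge, the dynamics of the pool formation game and the optimal timing of its reward split have not been studied before.

## 3 Model

### 3.1 The General Set-up

At date $0$, a measure $H>0$ of honest agents and a measure $M>0$ of malicious agents hold one unit of stake each, with $H+M=1$. The costs $c$ of honest agents have a continuous distribution function $F$ on $[0,\infty)$ with $F(0)=0$. Malicious agents always run pools and ignore costs.

Time is continuous. Rewards are issued at rate $R>0$ per unit of total stake and are added to the stakes of their recipients. We normalize total stake to one at every date. Tokens are not traded. An honest agent who runs pools pays $c$ per unit of own stake and time, out of outside funds. Thus every unit of stake is a player of the one-shot game, with the cost of its holder.

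We assume $F(R)<1$. Otherwise all honest agents validate forever in the system without pools, and there is nothing to improve. We write
$$N(c)=M+HF(c),\qquad B(c)=cN(c),\qquad \hat\sigma(c)=1-\frac{M}{N(c)}.$$
The function $B$ is continuous and strictly increasing.

### 3.2 The Repeated Pool Formation Game

At date $t$, owners receive the share $\lambda_t\in(0,1]$ of the rewards and delegators receive the rest. Let $O$ be the share of all stake that belongs to pool owners. Per unit of stake, an owner earns $\lambda R/O$ and a delegator earns $(1-\lambda)R/(1-O)$. We call the difference the *premium*:
$$\Pi_\lambda(O)=\frac{\lambda R}{O}-\frac{(1-\lambda)R}{1-O}.$$
We set $\Pi_1(1)=R$, and $\Pi_\lambda(1)=-\infty$ for $\lambda<1$. The premium is strictly decreasing in $O$. For $\lambda=1$, those who do not validate earn nothing, and we call this the system *without pools*.

Honest agents maximize their current payoff. If the premium is $x_t$, they run pools if $c\le x_t$ and delegate otherwise. A *path* is a measurable function $x:[0,\infty)\to[0,R/M]$. Along a path, the stake of an honest agent with cost $c$, relative to that of a malicious agent, is
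$$a_t(c)=\exp\Big(-\int_0^t x_s\,\mathbf 1\{x_s<c\}\,ds\Big).\tag{1}$$
Define
$$N_t(y)=M+H\int_0^y a_t\,dF,\qquad z_t=N_t(\infty)\in[M,1],\qquad S_t(y)=\frac{N_t(y)}{z_t}.\tag{2}$$
Malicious agents hold the share $M_t=M/z_t$ of the stake, and owners hold the share $O_t=S_t(x_t)$. Delegated stake is spread evenly over the owners' units. Hence *security*, the honest share of validation, is
$$\sigma_t=1-\frac{M_t}{O_t}=1-\frac{M}{N_t(x_t)}.$$

The bound $x_t\le R/M$ is no restriction, since $O_t\ge M$. The bound $x_t\ge0$ restricts the designer to $\lambda_t\ge M_t$, the range in which the threshold equation of the one-shot game has a solution. Below it, no honest agent runs a pool.

### 3.3 Objectives

Fix a tolerance $\theta\in(M,1)$. The blockchain is *secure* at date $t$ if $\sigma_t\ge1-\theta$. Let $c^\theta>0$ be the smallest $c$ with $\hat\sigma(c)\ge1-\theta$, so that $N(c^\theta)=M/\theta$.

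The designer maximizes the *secure time*, the Lebesgue measure of the set of secure dates. We will see that it suffices to consider paths whose secure dates form an initial interval. Maximizing the time until the first failure therefore has the same value.

## 4 Equilibrium Analysis

### 4.1 Equilibrium Concept

**Definition 1.** A path is an *equilibrium* of the schedule $(\lambda_t)$ if $x_t=\Pi_{\lambda_t}(O_t)$ for all $t$. A path is *feasible* if $x_tO_t\le R$ for all $t$.

We first collect some properties of the stake dynamics.

**Lemma 1.**

*(i) Every path satisfies $z_t=1-\int_0^t x_s(z_s-N_s(x_s))\,ds$. Consequently,*
$$\ln\frac{M_t}{M}=\int_0^t x_s(1-O_s)\,ds.\tag{3}$$

*(ii) Every path satisfies $\sigma_t\le\hat\sigma(x_t)$. A nonincreasing path satisfies $N_t(x_t)=N(x_t)$, $\sigma_t=\hat\sigma(x_t)$ and, almost everywhere,*
$$\dot z_t=-\big(x_tz_t-B(x_t)\big).\tag{4}$$

*(iii) Let $a,a':[0,\infty)\to(0,1]$ be measurable, with $a'/a$ nonincreasing and at most one. Let $S,S'$ be computed from $a,a'$ as in (2). Then $S'(y)\ge S(y)$ for all $y$.*

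**Proof.** By (1), $a_t(c)=1-\int_0^t x_s\mathbf 1\{x_s<c\}a_s(c)\,ds$. Integrating over $c$ gives the first claim of (i). Thus $\dot z_t/z_t=-x_t(1-O_t)$, which gives (3).

For (ii), note that $a_t\le1$. If $x$ is nonincreasing, then $a_t(c)=1$ for all $c\le x_t$.

For (iii), let $\beta=a'(y)/a(y)\le1$. Passing from $a$ to $a'$ multiplies $M+H\int_0^y a\,dF$ by at least $\beta$, and it multiplies $H\int_y^\infty a\,dF$ by at most $\beta$. ∎

The next lemma allows the designer to choose a path instead of a schedule.

**Lemma 2.** *A path is an equilibrium of some schedule if and only if it is feasible. In that case, the schedule is given by*
$$1-\lambda_t=(1-O_t)\Big(1-\frac{x_tO_t}{R}\Big).\tag{5}$$
*No schedule has two different equilibria.*

**Proof.** For $O_t<1$, the equilibrium condition is equivalent to (5), and $\lambda_t\le1$ yields $x_tO_t\le R$. For $O_t=1$, it forces $\lambda_t=1$ and $x_t=R$. Hence equilibria are feasible.

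Conversely, let $x$ be feasible and choose $\eta>0$ with $F(R+\eta)<1$. If $x_t\ge R+\eta$, then $O_t\le R/(R+\eta)$. Otherwise $1-O_t\ge He^{-Rt/M}(1-F(R+\eta))$. So $1-O_t$ is bounded away from zero on bounded time intervals. Equation (5) then defines a schedule with $\lambda_t\in[O_t,1]$, of which $x$ is an equilibrium.

Now let $x,\tilde x$ be equilibria of the same schedule, fix a horizon $T$, and put $d_t=H\int|a_t-\tilde a_t|\,dF$. Then $|S_t-\tilde S_t|\le2d_t/M$. Suppose $x_t>\tilde x_t$ at some $t\le T$. Since the premium is decreasing,
$$S_t(\tilde x_t)\le S_t(x_t)=O_t<\tilde O_t\le S_t(\tilde x_t)+\frac{2d_t}{M}.$$
This gives $He^{-RT/M}(F(x_t)-F(\tilde x_t))\le2d_t/M$. Since $1-\lambda_t\le1-\tilde O_t$ by (5), it also gives
$$x_t-\tilde x_t=(\tilde O_t-O_t)\Big[\frac{\lambda_tR}{O_t\tilde O_t}+\frac{(1-\lambda_t)R}{(1-O_t)(1-\tilde O_t)}\Big]\le\frac{2d_t}{M}\Big[\frac{R}{M^2}+\frac{R}{1-O_t}\Big].$$
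The case $x_t<\tilde x_t$ is symmetric. By (1), there is therefore a constant $C$ such that, for $t\le T$,
$$d_t\le\int_0^t\Big(|x_s-\tilde x_s|+\frac RM\,|F(x_s)-F(\tilde x_s)|\Big)ds\le C\int_0^t d_s\,ds.$$
Gronwall's inequality gives $d_t=0$, and hence $x_t=\tilde x_t$, for all $t\le T$. ∎

### 4.2 Fixed Reward Splits

Fix $\lambda\in(M,1]$. Put $\underline c_\lambda=0$ for $\lambda<1$ and $\underline c_1=R$. Then $\Pi_\lambda$ maps $(0,\lambda]$ onto $[\underline c_\lambda,\infty)$, and its inverse $O_\lambda(c)$ solves
$$cO^2-(R+c)O+\lambda R=0.\tag{6}$$
Explicitly,
$$O_\lambda(c)=\frac{2\lambda R}{R+c+\sqrt{Q_\lambda(c)}},\qquad Q_\lambda(c)=(R+c)^2-4\lambda Rc.$$
Since $N(\underline c_\lambda)<\lambda$, the equation $N(c)=O_\lambda(c)$ has a unique solution $c^*(\lambda)>\underline c_\lambda$. This is the threshold of the one-shot game.

**Theorem 1.** *Let the split be fixed at $\lambda\in(M,1]$.*

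*(i) There is a unique equilibrium. It is strictly decreasing and is given by $\tau_\lambda(x_t)=t$, where*
$$\tau_\lambda(y)=\int_y^{c^*(\lambda)}\left[\frac{dN(c)}{c\,N(c)\,(1-O_\lambda(c))}+\frac{dc}{c\sqrt{Q_\lambda(c)}}\right].\tag{7}$$

*(ii) At every date, $x_t$ is strictly increasing in $\lambda$ and $\sigma_t$ is nondecreasing in $\lambda$.*

*(iii) If $\lambda<1$, then $\sigma_t\to0$ and $M_t\to\lambda$. If $\lambda=1$, then $\sigma_t\downarrow\hat\sigma(R)$ and $M_t\to M/N(R)$.*

**Proof.** The function $\tau_\lambda$ is continuous and strictly decreasing on $(\underline c_\lambda,c^*(\lambda)]$. It diverges at $\underline c_\lambda$, because $\sqrt{Q_\lambda(0)}=R$ and, for $c>R$, $\sqrt{Q_1(c)}=c-R$. Hence $\tau_\lambda(x_t)=t$ defines a strictly decreasing path with limit $\underline c_\lambda$.

We verify that this path is an equilibrium. Differentiating (6) gives $-O_\lambda'=O_\lambda(1-O_\lambda)/\sqrt{Q_\lambda}$. Let $Z=N/O_\lambda$. As Stieltjes measures,
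$$dZ=Z\Big(\frac{dN}{N}+\frac{1-O_\lambda}{\sqrt{Q_\lambda}}\,dc\Big)=-cZ(1-O_\lambda)\,d\tau_\lambda=-(cZ-B)\,d\tau_\lambda.$$
Since $Z(c^*(\lambda))=1$, we obtain
$$Z(x_t)=1-\int_0^t\big(x_sZ(x_s)-B(x_s)\big)\,ds.$$
By (4), $z_t$ solves the same linear equation, so $z_t=Z(x_t)$. Therefore $O_t=N(x_t)/z_t=O_\lambda(x_t)$, which is the equilibrium condition. Uniqueness follows from Lemma 2.

For (ii), let $\lambda<\lambda'$ and let $y$ be the premium at date $t$ under $\lambda$. If $y\le\underline c_{\lambda'}$, then the premium under $\lambda'$ exceeds $y$ at all dates. Otherwise, we have $O_{\lambda'}>O_\lambda$ and $Q_{\lambda'}<Q_\lambda$ on $[y,\infty)$, and hence also $c^*(\lambda')>c^*(\lambda)$. By (7), $\tau_{\lambda'}(y)>\tau_\lambda(y)=t$. So the premium under $\lambda'$ is still above $y$ at date $t$. The claim on security follows from $\sigma_t=\hat\sigma(x_t)$.

For (iii), let $x_t\downarrow\underline c_\lambda$ in $\sigma_t=\hat\sigma(x_t)$ and $M_t=MO_\lambda(x_t)/N(x_t)$. ∎

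If $\lambda<M/N(R)$, pools do leave malicious agents with less stake in the long run. Even then, they raise security at no date. The malicious share of stake or rewards is thus a misleading guide to future security.

Under a fixed $\lambda<1$, the secure time also has a bound that does not involve the reward. If date $t$ is secure, then $x_s\ge c^\theta$ and $1-O_s\ge1-\lambda$ for $s\le t$, while $M_t\le\theta O_t\le\theta\lambda$. By (3),
$$t\le\frac{\ln(\theta\lambda/M)}{(1-\lambda)\,c^\theta}.$$

## 5 Optimal Reward Design

We now allow all feasible paths. If the premium falls and later rises, some honest agents return to validation with diluted stakes, so the state of the system is the whole function $a_t$. We first show that the designer never needs such paths.

### 5.1 The Order of Premia

For a path $x$ and a horizon $T<\infty$, let $x^*$ be the nonincreasing right-continuous function on $[0,T)$ that has the same distribution as $x$ under Lebesgue measure on $[0,T)$. Set $x^*_t=0$ for $t\ge T$. Starred objects refer to $x^*$, and $|E|$ is the measure of a set $E$.

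**Theorem 2.** *If $x$ is feasible, then so is $x^*$. Moreover, for every level $p$,*
$$|\{t<T:\sigma^*_t\ge p\}|\ \ge\ |\{t<T:\sigma_t\ge p\}|.$$

**Proof.** Fix $t\in(0,T)$ and put $y=x_t^*$. Let $E=\{s<T:x_s\ge y\}$, so that $|E|\ge t$, and let $u=\sup E$. For $s\in E$, feasibility gives $yS_s(y)\le x_sS_s(x_s)\le R$. Since $S_s(y)$ is continuous in $s$,
$$yS_u(y)\le R.$$

The restriction of $x$ to $E$ has the same distribution as the restriction of $x^*$ to $[0,|E|)$. Hence, by (1),
$$\frac{a_u(c)}{a^*_t(c)}=\exp\Big(-\int_t^{|E|}x^*_s\mathbf 1\{x^*_s<c\}\,ds-\int_{[0,u]\setminus E}x_s\mathbf 1\{x_s<c\}\,ds\Big).$$
This ratio is nonincreasing in $c$ and at most one. Lemma 1(iii) gives $S_t^*(y)\le S_u(y)$, and thus $x_t^*O_t^*=yS_t^*(y)\le R$.

Feasibility at $t=0$ follows by letting $t\downarrow0$ in $B(x_t^*)\le Rz_t^*$. For $t\ge T$ it is immediate. Finally, Lemma 1(ii) gives $\sigma^*_t=\hat\sigma(x^*_t)$ and $\sigma_t\le\hat\sigma(x_t)$, and $x^*$ has the same distribution as $x$. ∎

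The rearranged path is at least as good for all security targets at once. On it, an honest agent who stops running pools never returns, and the single number $z_t$ determines what remains feasible.

### 5.2 Maximal Secure Time

Let $L^*$ be the supremum of the secure time over all feasible paths. Write $c_1=c^*(1)$, so that $B(c_1)=R$. Put
$$\zeta(y)=\frac{B(y)}{R},\qquad v(y,z)=yz-B(y).$$
A nonincreasing path is feasible if and only if $z_t\ge\zeta(x_t)$ for all $t$, with equality exactly when $\lambda_t=1$. By (4), the state falls at speed $v(x_t,z_t)$.

Let $R<y\le w$. Suppose that the state is $\zeta(w)$ and that the designer holds the premium at $y$ for as long as this is feasible. This phase lasts
$$\ell(y,w)=\int_{\zeta(y)}^{\zeta(w)}\frac{dz}{v(y,z)}=\frac1y\,\ln\frac{wN(w)-RN(y)}{(y-R)\,N(y)}.\tag{8}$$
During it, $O_t=N(y)/z_t$ rises to $R/y$, so by (5), $\lambda_t$ rises to one. We call such a phase a *ramp*.

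**Theorem 3.**

*(i) If $R\le c^\theta M/\theta$, then $L^*=0$.*

*(ii) If $R\ge c^\theta$, then the system without pools is secure at all dates.*

*(iii) If $c^\theta M/\theta<R<c^\theta$, then*
$$L^*=\sup\Big\{\sum_{i=0}^{k-1}\ell(y_i,y_{i+1})\ :\ k\ge1,\ \ c^\theta=y_0<y_1<\dots<y_k=c_1\Big\},\tag{9}$$
*and*
$$\frac{1}{c^\theta}\ln\frac{R\,(\theta-M)}{(c^\theta-R)\,M}\ \le\ L^*\ \le\ \frac{1}{c^\theta-R}\ln\frac{R\,\theta}{c^\theta M}.\tag{10}$$

**Proof.** Part (ii) follows from Theorem 1, since $x_t>R$ when $\lambda=1$. For the other parts, Theorem 2 with $T\to\infty$ lets us restrict attention to nonincreasing feasible paths that vanish after a finite date. Such a path is secure exactly while $x_t\ge c^\theta$.

At a secure date $t>0$, we have $c^\theta M/\theta=B(c^\theta)\le Rz_t<R$. The last inequality follows from (3), because $O_s<1$ on feasible paths. This proves (i). We prove (iii) in three steps.

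*Step 1: Reduction to policies.* Call $\xi:[\zeta(c^\theta),1]\to[c^\theta,c_1]$ a *policy* if it is nondecreasing and $\zeta(\xi(z))\le z$ for all $z$. Every policy satisfies
$$v(\xi(z),z)\ge(\xi(z)-R)\,z\ge(c^\theta-R)\,z>0.\tag{11}$$
We claim that
$$L^*=\sup_\xi J(\xi),\qquad\text{where}\quad J(\xi)=\int_{\zeta(c^\theta)}^1\frac{dz}{v(\xi(z),z)}.$$

Consider a nonincreasing feasible path with secure time $L>0$. On $[0,L)$, the state stays in $[\zeta(c^\theta),1]$ and falls at a speed that is bounded above and, as in (11), away from zero. Define $\xi(z_t)=x_t$ for $t<L$, and $\xi=c^\theta$ on $[\zeta(c^\theta),z_L]$. This is a policy, and a change of variables gives $L=\int_{z_L}^1dz/v(\xi(z),z)\le J(\xi)$.

Conversely, given a policy, define $\hat z_t$ for $t<J(\xi)$ by $t=\int_{\hat z_t}^1dz/v(\xi(z),z)$. Let $x_t=\xi(\hat z_t)$ for these dates and $x_t=0$ afterwards. This path is nonincreasing and $\hat z$ solves (4), so $\hat z_t=z_t$. The path is therefore feasible and has secure time $J(\xi)$. This proves the claim. The upper bound in (10) now follows from (11).

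*Step 2: Finitely many levels.* Round a policy down to the grid $\{c^\theta,c^\theta+\varepsilon,c^\theta+2\varepsilon,\dots\}$. The result is again a policy. By (11) and bounded convergence, its value tends to $J(\xi)$ as $\varepsilon\to0$. It thus suffices to bound $J$ over the policies with values in a given grid. Up to a null set, these are described by finitely many switching points. The switching points range over a compact set on which $J$ is continuous, so a maximizer exists.

*Step 3: Each level is held as long as possible.* Let $y_0<\dots<y_{k-1}$ be the levels that the maximizer takes on intervals of positive length. The constraint $\zeta(\xi(z))\le z$ gives $y_0=c^\theta$ and $y_{k-1}<c_1$.

Let $s$ be the switching point between two consecutive levels $y<w$, so that $s\ge\zeta(w)$. Suppose $s>\zeta(w)$. Then $s$ can be moved slightly in either direction. The derivative of $J$ with respect to $s$ is $1/v(y,s)-1/v(w,s)$, which has the sign of
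$$v(w,s)-v(y,s)=(w-y)\,s-B(w)+B(y).\tag{12}$$
This expression is strictly increasing in $s$. If it is nonnegative, raising $s$ strictly increases $J$. If it is negative, lowering $s$ does. Both cases contradict maximality, so $s=\zeta(w)$.

Put $y_k=c_1$. The maximizer then equals $y_i$ on $(\zeta(y_i),\zeta(y_{i+1}))$ for each $i<k$, and its value is the sum in (9). Conversely, every sum in (9) is the value of such a policy. The lower bound in (10) is the case $k=1$. ∎

Permanent security thus needs $\theta/M$ times the reward that suffices in the one-shot game, whatever the schedule. The same theorem rules out a lasting gain from pools.

**Corollary 1.** *On every feasible path and for every $p>\hat\sigma(R)$, the set $\{t:\sigma_t\ge p\}$ has finite measure. Hence*
$$\limsup_{T\to\infty}\frac1T\int_0^T\sigma_t\,dt\le\hat\sigma(R),$$
*and the system without pools attains this bound.*

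**Proof.** Since $\hat\sigma(R)<H$, we may assume $p<H$. Then $\theta=1-p$ lies in $(M,1)$ and $c^\theta>R$, so $L^*<\infty$ by Theorem 3. The last claim is Theorem 1(iii). ∎

## 6 Concave Cost Distributions

Throughout this section, $c^\theta M/\theta<R<c^\theta$. By (7), the secure time without pools is
$$L_1=\tau_1(c^\theta)=\int_{c^\theta}^{c_1}\frac{dB(c)}{(c-R)B(c)}.\tag{13}$$

### 6.1 The Optimal Schedule

Formula (9) allows any number of ramps. One is enough if $F$ is concave, a condition that Gersbach et al. (2022) use for their welfare result.

**Theorem 4.** *Suppose that $1/B$ is convex on $[c^\theta,c_1]$, which holds whenever $F$ is concave. Then*
$$L^*=\max_{y\in[c^\theta,c_1]}\left\{\frac1y\ln\frac{R\,(1-N(y))}{(y-R)\,N(y)}+\int_{c^\theta}^y\frac{dB(c)}{(c-R)B(c)}\right\}.\tag{14}$$
*For a maximizer $y$, an optimal schedule is*
$$\lambda_t=1-(1-O_t)\Big(1-\frac{yO_t}{R}\Big),\qquad O_t=\frac{N(y)}{N(y)+(1-N(y))\,e^{-yt}},\tag{15}$$
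*until $\lambda_t$ reaches one, and $\lambda_t=1$ thereafter.*

*If $F$ is concave and $R\le c^\theta/(2-\theta)$, then $y=c^\theta$ is optimal and*
$$L^*=\frac{1}{c^\theta}\ln\frac{R\,(\theta-M)}{(c^\theta-R)\,M}.$$

**Proof.** If $F$ is concave, then $\ln B=\ln c+\ln N$ is concave, so $1/B$ is convex. For $c^\theta\le y\le w\le c_1$, define
$$h(y,w)=\frac{w-y}{R}-1+\frac{B(y)}{B(w)}.$$
Then $h(y,\cdot)$ is convex and $h(y,y)=0$. By (12),
$$v(w,z)-v(y,z)=B(w)\,h(y,w)+(w-y)\,(z-\zeta(w)).\tag{16}$$

Take a sequence $y_0<\dots<y_k$ as in (9), with its policy $\xi$. Let $j$ be the smallest index with $h(y_j,y_{j+1})>0$, and let $j=k$ if there is none. We compare $\xi$ with the policy
$$\tilde\xi(z)=\min\{y_j,\zeta^{-1}(z)\}$$
on each interval $(\zeta(y_i),\zeta(y_{i+1}))$, where $\xi=y_i$.

- Let $i<j$. By convexity, $h(y_i,w)\le0$ for all $w\in[y_i,y_{i+1}]$. At $z=\zeta(w)$ we have $\tilde\xi(z)=w$, and (16) gives $v(w,z)\le v(y_i,z)$.
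- For $i=j$, the two policies agree.
- Let $i>j$. Since $y_i\ge y_{j+1}$, convexity gives $h(y_j,y_i)>0$. By (16), $v(y_j,z)<v(y_i,z)$ for all $z\ge\zeta(y_i)$.

Hence $J(\tilde\xi)\ge J(\xi)$. By Theorem 3, $L^*$ is the supremum of $J$ over the policies $\min\{y,\zeta^{-1}\}$. The value of such a policy is the expression in (14), by (8) and because $v(c,\zeta(c))=(c-R)\zeta(c)$. This expression is continuous in $y$, so the maximum is attained.

The corresponding path holds the premium at $y$ until $z_t=\zeta(y)$. Solving (4) gives $z_t=N(y)+(1-N(y))e^{-yt}$, and (5) gives (15). From then on, the path can follow the equilibrium for $\lambda=1$ from the point at which that equilibrium passes $y$.

Finally, let $F$ be concave and $R\le c^\theta/(2-\theta)$. Write $w=(1+\delta)c^\theta$ with $\delta\ge0$. Since $N(0)=\theta N(c^\theta)$, concavity gives $N(w)\le(1+(1-\theta)\delta)N(c^\theta)$. Thus
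$$\frac{B(c^\theta)}{B(w)}\ge e^{-(2-\theta)\delta}\ge1-(2-\theta)\delta,\qquad\text{so}\qquad h(c^\theta,w)\ge\delta\Big(\frac{c^\theta}{R}-(2-\theta)\Big)\ge0.$$
By (16), the constant policy $c^\theta$ minimizes $v$ at every state, and it is therefore optimal. ∎

Early on, the system without pools offers a higher premium than the target requires. This quickly dilutes the honest agents who do not validate, and it is their dilution that finances the premium. The optimal schedule returns the excess to them as delegation rewards and reduces these payments as the owners' stake grows.

### 6.2 The Gain from Pools

**Proposition 1.** *Fix $\theta$ and $\kappa\in(0,1)$, set $R=\kappa c^\theta$, and let $M\to0$. Then $L^*/L_1=O(\ln(1/M))$ uniformly over all $F$, and $L^*/L_1=\Theta(\ln(1/M))$ uniformly over concave $F$.*

**Proof.** By (10), $c^\theta L^*=\Theta(\ln(1/M))$ uniformly in $F$. Without pools and at secure dates, $x_t=Rz_t/N(x_t)\le R\theta z_t/M$, and the state falls at speed $(x_t-R)z_t$. Hence
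$$L_1\ge\int_{M/(\kappa\theta)}^1\frac{dz}{Rz\,(\theta z/M-1)}=\frac{1}{\kappa c^\theta}\ln\frac{1-M/\theta}{1-\kappa}.$$
So $c^\theta L_1$ is bounded away from zero as $M\to0$. If $F$ is concave, then $B(c)/c^2$ is nonincreasing, so $dB/B\le2\,dc/c$. By (13),
$$L_1\le\int_{c^\theta}^\infty\frac{2\,dc}{c\,(c-R)}=\frac{2}{\kappa c^\theta}\ln\frac1{1-\kappa}.$$
So $c^\theta L_1$ is also bounded above in this case. ∎

By Theorem 1, $L_1$ is also the longest secure time under any fixed split. The entire gain thus comes from changing the split over time.

### 6.3 Numerical Illustrations

Table 1 evaluates (13)–(15) for costs that are uniform on $[0,1]$ and $\theta=1/3$. The gain is modest when malicious agents start with a tenth of the stake, and it is about 70% when they start with one percent. In the second row, the optimal premium lies strictly between $c^\theta$ and $c_1$.

| $M$ | $R$ | $c^\theta$ | $y$ | $c_1$ | $\lambda_0$ | $L_1$ | $L^*$ |
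|---|---|---|---|---|---|---|---|
| 0.1 | 0.1 | 0.22 | 0.22 | 0.28 | 0.77 | 2.72 | 2.91 |
| 0.1 | 0.2 | 0.22 | 0.27 | 0.42 | 0.64 | 14.1 | 14.3 |
| 0.01 | 0.01 | 0.020 | 0.020 | 0.096 | 0.09 | 101 | 171 |

*Table 1: Secure time without pools and under the optimal schedule (rounded).*

## 7 Extensions

### 7.1 General Behavior and Issuance

The takeover in Theorem 1 needs few of our assumptions. Let time be divided into epochs $k=0,1,\dots$, and let rewards increase the token supply by a factor $1+\varepsilon_k$ in epoch $k$, with $\varepsilon_k>0$. Owners receive a fixed share $\lambda$ of the rewards, in proportion to their stakes. Malicious agents always run pools and keep their tokens. Let $M_k$ and $P_k$ be the stake shares of malicious agents and of honest owners, and put $O_k=M_k+P_k$.

Of honest behavior we assume only that
$$P_k\le\Phi\Big(\frac{\lambda}{O_k}-\frac{1-\lambda}{1-O_k}\Big),\tag{17}$$
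for a function $\Phi$ that vanishes on $[-\infty,0]$ and satisfies $\Phi(x)\to0$ as $x\downarrow0$. In words, little honest stake runs pools when the premium is small. Subject to (17), honest agents may look ahead, trade with each other and have arbitrary costs.

**Proposition 2.** *Suppose that $0<M_0<\lambda<1$, $\sum_k\varepsilon_k=\infty$ and (17) holds. Then $M_k\to\lambda$ and $P_k/O_k\to0$.*

**Proof.** The malicious share evolves according to
$$M_{k+1}-M_k=\frac{\varepsilon_k}{1+\varepsilon_k}\Big(\frac{\lambda M_k}{O_k}-M_k\Big).$$
Since $M_k\le O_k$, induction gives $M_k\le\lambda$. If $P_k>0$, then (17) forces $O_k<\lambda$. If $P_k=0$, then $O_k=M_k\le\lambda$. Hence $M_k$ is nondecreasing, and
$$M_0\sum_k\frac{\varepsilon_k}{1+\varepsilon_k}\Big(\frac{\lambda}{O_k}-1\Big)\le\lambda.$$
As $\sum_k\varepsilon_k/(1+\varepsilon_k)=\infty$, we have $O_k\to\lambda$ along a subsequence. On this subsequence, (17) gives $P_k\to0$, and so $M_k\to\lambda$. By monotonicity, the whole sequence converges. Finally, $P_k/O_k=1-M_k/O_k\le1-M_k/\lambda\to0$. ∎

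The condition on issuance holds both for constant inflation and for a constant number of new tokens per epoch.

### 7.2 Costs Independent of Stake

We return to continuous time. Suppose now that an honest owner pays $c$ per unit of time, regardless of stake. Delegations are still proportional to the owners' stakes, so returns per unit are unchanged. An agent with stake $s$ then runs a pool if and only if $c\le sx_t$.

**Proposition 3.** *With costs independent of stake, every equilibrium with nonnegative premia, under any schedule, has $\sigma_t\le\hat\sigma(c_1)$ at all dates. The system without pools has an equilibrium with $\sigma_t=\hat\sigma(c_1)$ at all dates.*

**Proof.** Let $1/z_t$ be the stake of a malicious agent and put $n_t=z_tO_t$, so that $\sigma_t=1-M/n_t$. Since premia are nonnegative, no honest agent holds more than $1/z_t$. As before, $x_tO_t\le R$. Every honest owner therefore has $c\le x_t/z_t\le R/n_t$, which gives $n_t\le N(R/n_t)$. If $n_t>N(c_1)$, then $R/n_t<c_1$ and $N(R/n_t)\le N(c_1)<n_t$, a contradiction. This proves the first claim.

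For $\lambda=1$, let exactly the honest agents with $c\le c_1$ run pools at all dates. Then $n_t=N(c_1)$ and $x_t/z_t=c_1$. Owners hold $1/z_t$ and all others hold at most that, so every agent's choice is optimal. ∎

### 7.3 Fixed Commissions

In the main model, suppose that owners keep the return on their own stake and a fixed commission $b\in(0,1]$ on the return to delegated stake. Delegators then earn $(1-b)R$ per unit. At a single date, this is another way of specifying $\lambda$. Over time, the two rules behave differently.

**Proposition 4.** *Under a fixed commission $b$, the equilibrium path is that of the system without pools and with reward $bR$. In particular, $\sigma_t\downarrow\hat\sigma(bR)$ and $O_t\to1$.*

**Proof.** By (5), a delegator earns $R-x_tO_t$. The equilibrium condition is therefore $x_tO_t=bR$, which is the condition for $\lambda=1$ with reward $bR$. The dynamics (1) depend on the path alone, so Theorem 1 applies. ∎

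If $F(bR)>0$, a commission keeps security bounded away from zero, while a fixed split $\lambda<1$ does not. The delegated share of stake then vanishes, and no schedule that stays secure can keep this share bounded away from zero. Indeed, at secure dates we have $x_t\ge c^\theta$ and $M_t\le\theta$. By (3), the integral of $1-O_t$ over all secure dates is therefore at most $\ln(\theta/M)/c^\theta$.

## 8 Conclusion

When rewards compound, staking pools can postpone a loss of security in our model, but they cannot prevent it. Postponement requires a split that changes over time, and for concave cost distributions it is best achieved by a single phase-out of delegation rewards. A fixed split that pays delegators anything ends with validation in malicious hands.

We have derived the optimal schedule only for myopic agents who do not trade and who pay their costs from outside funds. Its form for forward-looking agents and with a token market remains open. So does the case of finitely many agents, where block rewards are random and a large owner affects the premium.
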